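\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}[1][Proof]{\medskip\par\noindent{\bf #1:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dir}{\mathrm{dir}}
\newcommand{\rel}{\mathrm{rel}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{Age of $k$-out-of-$n$ Systems on a Gossip Network with Key Relaying}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a Poisson gossip network whose source encodes each update into keys, any $k+1$ of which decode it. Earlier work computes the version age when a node forwards only the keys that it received from the source. We allow nodes to relay other keys as well. We obtain exact recursions for the average age under arbitrary edge rates and i.i.d.\ key placement, with and without memory. We then consider networks in which every node has memory, has at least $k$ in-neighbors, and receives a key of every update. On every such network, relaying multiplies the largest average age by at most $(H_k+20)/(k+1)$, where $H_k$ is the $k$th harmonic number. Our main result treats the same networks when each edge may carry only $c$ symbols per update. Over fields of size at least $k^3$, the factor $(1+o(1))(1/c+(\ln k)/k)$ is achievable as $k\to\infty$, uniformly over the networks and over $1\le c\le k$. On large homogeneous networks, no linear protocol that codes each update separately does asymptotically better.
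\end{abstract}

\section{Introduction}
In many networks an update is of use to a node only after several pieces of it have arrived. Threshold secret sharing~\cite{shamir} and MDS coding are the standard examples: the update is turned into $n$ keys, and any $k+1$ of them recover it. When the source keeps changing, the pieces must also belong to the same version. The freshness of a node then depends on how fast it can gather distinct keys from its peers.

Bayram, Bastopcu, Belabbas and Ba\c{s}ar~\cite{bayram} introduced this problem for gossip networks, with freshness measured by the version age of information~\cite{yates}. In their scheme, which we call \emph{direct}, a node forwards only its own keys. Their main theorem states that the average age of a node with memory is the source rate times the mean time until $k$ distinct neighbors have contacted it. On a large homogeneous network this is linear in $k$, and their memoryless age is exponential in $k$. They suggest the relaying of keys as a further direction. The journal version~\cite{bayram2} keeps the direct scheme and lets only some nodes receive keys. When these nodes are chosen at random and have memory, it gives upper and lower bounds on the age.

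Motivated by these two questions, we ask how much relaying improves the age and how much traffic it needs. Several of our tools come from earlier work. Recursions over sets of nodes were used for uncoded gossip by Yates~\cite{yates}, and the time reversal that turns gossip age into first passage percolation is due to Maranzatto and Michelen~\cite{mm}. Random linear network coding~\cite{ho} was applied to gossip in~\cite{deb,haeupler}, and to version age on complete graphs in~\cite{kaswan}. The collection of a fraction of all messages was studied through weak conductance in~\cite{chs}. Our bounds involve no expansion parameter. They compare a protocol with the direct scheme on the same network, and they are sharp in the leading constant.

Our contributions are as follows:
\begin{itemize}
\item We give the exact average age of the direct and relay schemes, with and without memory, for arbitrary rates and any i.i.d.\ key placement under which decoding is possible (Theorems~\ref{thm:exact} and~\ref{thm:memoryless}). This contains both theorems of~\cite{bayram} and determines the quantity bounded in~\cite[Thm.~2]{bayram2}.
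\item If every node has memory, at least $k$ in-neighbors and a key of every version, relaying multiplies the largest age by at most $(H_k+20)/(k+1)$, whatever the rates. No factor below $H_k/k$ holds for all such networks (Theorem~\ref{thm:gain}).
\item For the same networks, and linear protocols over fields of size at least $k^3$ that code each version separately and send at most $c$ of its symbols over each edge, the best universal factor is $(1+o(1))(1/c+(\ln k)/k)$ as $k\to\infty$, uniformly in $1\le c\le k$ (Theorem~\ref{thm:budget}). The scheme of~\cite{bayram} is the endpoint $c=1$.
\end{itemize}

\section{System Model and Metric}
The system has a source and a set $V$ of $n$ receiver nodes. The source generates versions according to a Poisson process $N_0(t)$ of rate $\lambda_s$, and version $\ell$ appears at time $\tau_\ell$. The directed edge $e_{ij}$ is activated according to a Poisson process of rate $\lambda_{ij}$, with $\lambda_{ij}=0$ if the edge is absent. At an activation we say that $i$ \emph{contacts} $j$. All these processes are independent, and transmissions take no time. We fix $1\le k<n$ and call the network \emph{feasible} if every node $j$ has $n_j\ge k$ in-neighbors in $V$. As in~\cite{bayram}, the \emph{scalable homogeneous network} (SHN) has $\lambda_{ij}=\lambda_e/(n-1)$ for all $i\ne j$.

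A version is a vector in $\mathbb{F}_q^{k+1}$. A \emph{symbol} is the value of a linear functional on this vector. We identify it with the functional, whose coefficients travel in a header that we do not count. The \emph{keys} are $n$ fixed symbols, one for each node, any $k+1$ of which are linearly independent. A node \emph{decodes} a version once it holds $k+1$ independent symbols of it.

At time $\tau_\ell$, each node in a set $K^\ell\subseteq V$ receives its own key. The sets $K^\ell$ are i.i.d.\ and independent of the Poisson processes. We write
\[
p(S):=\Pr(|K^\ell\cap S|\ge k+1),\qquad S\subseteq V.
\]
The model of~\cite{bayram} is \emph{full subscription}, $K^\ell=V$. In the \emph{partial key subscription} of~\cite{bayram2}, $K^\ell$ consists of fixed subscribers and a fixed number of uniformly chosen other nodes.

In a \emph{protocol}, a node that contacts another sends it some symbols, each of which is a linear combination of the symbols of one version held by the sender. Protocols may be randomized and may depend on the rates. In the \emph{direct scheme}, a node sends those of its own keys that it has not yet sent over the edge. In the \emph{relay scheme}, it sends all the keys that it holds. A protocol has \emph{budget} $c$ if no edge ever carries more than $c$ symbols of the same version. The direct scheme has budget $1$. Under budget $c$, the entire traffic of any $\lfloor k/c\rfloor$ edges is insufficient to decode a version.

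Nodes \emph{with memory} retain the symbols of old versions. Nodes \emph{without memory} stop collecting and sending version $\ell$ at time $\tau_{\ell+1}$. Let $N_j(t)$ be the latest version that node $j$ has decoded by time $t$, where version $0$ is known to all nodes. The $k$-keys version age and its average are
\[
A_j(t):=N_0(t)-N_j(t),
\]
\[
\Delta_j:=\limsup_{t\to\infty}\frac1t\int_0^t\E[A_j(s)]\,ds .
\]
We say that a formula for $\Delta_j$ holds w.p.~1 if its value is also the almost sure limit of $\frac1t\int_0^tA_j(s)\,ds$. The superscripts $\dir$ and $\rel$ indicate the scheme, and $\bar\Delta_j$ is the average age without memory.

\section{Age Analysis}
We begin with notation used throughout the section. Let $H_m=\sum_{i=1}^m1/i$. Let $\mathcal{X}_{(m:n_j)}$ be the time until $m$ distinct nodes have contacted $j$. It is the $m$th order statistic of independent exponential variables with rates $\lambda_{ij}$. For a feasible network, put
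\[
D:=\max_{j\in V}\E[\mathcal{X}_{(k:n_j)}].
\]

For $s\le t$, the \emph{influence set} $I_j(s,t)$ consists of $j$ and the following nodes. In the direct scheme, these are the nodes that contact $j$ during $(s,t]$. In the relay scheme, they are the nodes joined to $j$ by a directed path whose edges are activated at increasing times in $(s,t]$. For $j\in S$ and $i\notin S$, define
\[
\Lambda(S,i):=\begin{cases}\lambda_{ij}&\text{in the direct scheme},\\ \sum_{v\in S}\lambda_{iv}&\text{in the relay scheme},\end{cases}
\]
and $\Lambda(S):=\sum_{i\notin S}\Lambda(S,i)$. Let $R_j$ be the largest possible influence set of $j$. Note that $\Lambda(S)>0$ whenever $j\in S\subsetneq R_j$. Node $j$ can decode with positive probability exactly when $p(R_j)>0$.

\subsection{Nodes with Memory}
We first compute the age of both schemes, and then compare them.

\begin{theorem}\label{thm:exact}
Consider the direct or the relay scheme with memory, and a node $j$ with $p(R_j)>0$. Then $\Delta_j=a(\{j\})$ w.p.~1, where for $j\in S\subseteq R_j$,
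\begin{equation}\label{eq:a}
a(S)=\frac{\lambda_s(1-p(S))+\sum_{i\in R_j\setminus S}\Lambda(S,i)\,a(S\cup\{i\})}{\lambda_sp(S)+\Lambda(S)} .
\end{equation}
The relay scheme minimizes $A_j(t)$ over all protocols, for all $j$ and $t$ and on every sample path. Under full subscription, a protocol of budget $k$ attains the same minimum.
\end{theorem}

The proof rests on the following form of the time reversal of~\cite{mm}. We extend all processes to negative times.

\begin{lemma}\label{lem:reverse}
For fixed $t$, the process $u\mapsto I_j(t-u,t)$ is a Markov chain that starts at $\{j\}$ and jumps from $S$ to $S\cup\{i\}$ at rate $\Lambda(S,i)$.
\end{lemma}
\begin{Proof}
Read backward from $t$, the activations are independent Poisson processes with the same rates. Suppose that the window is extended over an activation of $e_{iv}$. This activation precedes all others in the window, so it can only be the first step of a path. It therefore adds $i$ to the set exactly when $v$ is already in the set (relay scheme) or $v=j$ (direct scheme), and it adds no other node.
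\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{thm:exact}]
At time $t$, node $j$ holds exactly the keys of version $\ell$ that belong to $K^\ell\cap I_j(\tau_\ell,t)$. Scan time backward from $t$. While the chain of Lemma~\ref{lem:reverse} is at $S$, we meet versions that $j$ has decoded at rate $\lambda_sp(S)$, and other versions at rate $\lambda_s(1-p(S))$. Let $A^*(t)$ be the number of versions met before the first decoded one. The scan leaves $S$ or stops after an exponential time of rate $\lambda_sp(S)+\Lambda(S)>0$. Conditioning on what happens at that time shows that the expected count from $S$ onward is finite and satisfies~\eqref{eq:a}. Hence $\E[A^*(t)]=a(\{j\})$.

The process $A^*$ is a shift-covariant function of independent marked Poisson processes, so it is stationary and ergodic. Its time average thus converges to $a(\{j\})$ almost surely. We have $A_j(t)=\min\{A^*(t),N_0(t)\}$, so $\E[A_j(t)]\to a(\{j\})$. Moreover, $A_j=A^*$ from the almost surely finite time at which $j$ first decodes a positive version. This proves the formula.

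From here on, $I_v$ denotes the relay influence set. By induction over activations, under any protocol the symbols of version $\ell$ held by a node $v$ lie in the span of the keys of $K^\ell\cap I_v(\tau_\ell,t)$. No protocol therefore decodes any version earlier than the relay scheme.

Under full subscription, modify the relay scheme so that $e_{iv}$ never carries the key of $v$, never repeats a key, and stops after $k$ keys of a version. We claim that each node $v$ always holds either $k+1$ keys of version $\ell$ or all the keys of $I_v(\tau_\ell,t)$. Indeed, after an activation of $e_{iv}$, either this edge has carried $k$ keys, which together with the key of $v$ make $k+1$, or $v$ holds every key that $i$ holds. In both cases the claim is preserved. The decoding times are thus those of the relay scheme.
\end{Proof}

Under full subscription, $p(S)$ is the indicator of $|S|>k$, and~\eqref{eq:a} becomes
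\begin{equation}\label{eq:T}
\Delta_j=\lambda_s\E[T_j],
\end{equation}
where $T_j$ is the time at which the chain of Lemma~\ref{lem:reverse} reaches size $k+1$. In the direct scheme, $T_j$ has the law of $\mathcal{X}_{(k:n_j)}$. We recover~\cite[Thm.~1]{bayram}, and $\max_j\Delta_j^{\dir}=\lambda_sD$.

\begin{corollary}\label{cor:shn}
On a SHN with memory, let $K^\ell$ be a uniform subset of size $\kappa>k$, and let $p_i=\sum_{l>k}\binom il\binom{n-i}{\kappa-l}/\binom n\kappa$. Put $\Lambda_i=\lambda_e\frac{n-i}{n-1}$ in the direct scheme and $\Lambda_i=\lambda_e\frac{i(n-i)}{n-1}$ in the relay scheme. Then, w.p.~1,
\[
\Delta_j=\sum_{i=1}^{n}\frac{\lambda_s(1-p_i)}{\lambda_sp_i+\Lambda_i}\prod_{l=1}^{i-1}\frac{\Lambda_l}{\lambda_sp_l+\Lambda_l}.
\]
For fixed $k$ and $\kappa=n\to\infty$, we have $\Delta_j^{\dir}\to k\lambda_s/\lambda_e$ and $\Delta_j^{\rel}\to H_k\lambda_s/\lambda_e$.
\end{corollary}
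\begin{Proof}
All quantities in~\eqref{eq:a} depend only on $|S|$, and unrolling the recursion gives the sum. For $\kappa=n$ it equals $\lambda_s\sum_{i=1}^k1/\Lambda_i$.
\end{Proof}

The last sum, in the relay case, is familiar from first passage percolation on the complete graph~\cite{janson}. If a SHN has $s$ fixed subscribers, then $a(S)$ depends only on the numbers of subscribers and of other nodes in $S$. Thus~\eqref{eq:a} gives the exact age under partial key subscription from at most $(s+1)(n-s+1)$ values.

We next show that the gain from $k$ to $H_k$ persists under arbitrary rates.

\begin{theorem}\label{thm:gain}
On every feasible network with memory and full subscription,
\[
\max_j\Delta_j^{\rel}\le\gamma_k\max_j\Delta_j^{\dir},\quad \gamma_k:=\frac{H_k+\min\{H_k,20\}}{k+1}.
\]
No factor smaller than $H_k/k$ is valid for all such networks.
\end{theorem}

The maximum over nodes is needed: if the rates of all edges not entering $j$ tend to zero, relaying gives $j$ no gain. The proof uses two lemmas, which turn the direct age into information about the rates.

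\begin{lemma}\label{lem:cut}
In a feasible network, for all $v\in S\subseteq V$,
\[
\sum_{i\notin S}\lambda_{iv}\ge\frac{k+1-|S|}{D},\qquad \sum_{i\ne v}\min\Big\{\lambda_{iv},\frac1D\Big\}\ge\frac kD .
\]
\end{lemma}
\begin{Proof}
The first inequality is trivial if $|S|>k$. Otherwise, by time $\mathcal{X}_{(k:n_v)}$ node $v$ has had at least $k+1-|S|$ contacts from outside $S$. These contacts form a Poisson process of rate $\sum_{i\notin S}\lambda_{iv}$, and taking means gives the inequality. For the second one, take $S=\{v\}\cup\{i:\lambda_{iv}>1/D\}$. The nodes of $S\setminus\{v\}$ contribute $(|S|-1)/D$, and the others contribute at least $(k+1-|S|)/D$.
\end{Proof}

\begin{lemma}\label{lem:pool}
Let $S$ be a set of $m$ nodes in a feasible network, $1\le m\le k$. With probability at least $2/5$, at least $k+1-m$ distinct nodes outside $S$ contact $S$ during a given interval of length $4D/m$.
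\end{lemma}
\begin{Proof}
We use the theorem of Jogdeo and Samuels~\cite{js}: if a sum $N$ of independent Bernoulli variables has an integer mean, then $\Pr(N\ge\E[N])\ge1/2$ and $\Pr(N\le\E[N])\ge1/2$. By adding Bernoulli terms or lowering their parameters, it follows for every integer $d\ge0$ that $\E[N]\le d$ implies $\Pr(N\le d)\ge1/2$, and that $\E[N]\ge d$ implies $\Pr(N\ge d)\ge1/2$.

Put $d=k+1-m$. For $v\in S$, let $C_v(t)$ count the distinct nodes outside $S$ that contact $v$ by time $t$. Its mean is
\[
M_v(t)=\sum_{i\notin S}(1-e^{-\lambda_{iv}t}).
\]
Markov's inequality, which is strict for a variable with a density, gives
\[
\Pr(C_v(2D)\le d-1)\le\Pr(\mathcal{X}_{(k:n_v)}>2D)<\tfrac12 .
\]
Hence $M_v(2D)>d-1$. The derivative $M_v'(t)$ is the expected total rate into $v$ from the nodes outside $S$ that have not yet contacted $v$. By Lemma~\ref{lem:cut}, $M_v'(t)\ge(d-M_v(t))/D$. Therefore $M_v(4D)\ge d-e^{-2}$.

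Let $N$ count the distinct nodes outside $S$ that contact $S$ in the given interval. By concavity of $1-e^{-x}$,
\begin{align*}
\E[N]&=\sum_{i\notin S}\Big(1-e^{-\frac1m\sum_{v\in S}4D\lambda_{iv}}\Big)\\
&\ge\frac1m\sum_{v\in S}M_v(4D)\ge d-e^{-2}.
\end{align*}
Add to $N$ an independent Bernoulli variable $B$ of mean $e^{-2}$. Then $(1-e^{-2})\Pr(N<d)\le\Pr(N+B<d)\le1/2$, so $\Pr(N<d)<3/5$.
\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{thm:gain}]
By~\eqref{eq:T}, we must show that $\E[T_j]\le\gamma_kD$ in the relay scheme. Summing Lemma~\ref{lem:cut} over $v\in S$ gives $\Lambda(S)\ge|S|(k+1-|S|)/D$. For $m\le k+1$, the mean time to reach size $m$ is thus at most
\begin{equation}\label{eq:harm}
\sum_{i=1}^{m-1}\frac{D}{i(k+1-i)}=\frac{H_{m-1}+H_k-H_{k+1-m}}{k+1}\,D .
\end{equation}
The choice $m=k+1$ gives $\E[T_j]\le2H_kD/(k+1)$.

Now take $m=\lceil(k+1)/2\rceil$, for which~\eqref{eq:harm} is at most $H_kD/(k+1)$. Let $S$ be the state of size $m$. By Lemma~\ref{lem:pool}, in each subsequent interval of length $4D/m$ the edges into $S$ alone bring the size to $k+1$ with probability at least $2/5$, independently over the intervals. The remaining time has mean at most $10D/m\le20D/(k+1)$. This proves the upper bound. The last assertion follows from the limits in Corollary~\ref{cor:shn}.
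\end{Proof}

\subsection{Nodes with Memory and an Edge Budget}
The gain in Theorem~\ref{thm:gain} uses budget $k$. Our main result gives the gain for every smaller budget.

\begin{theorem}\label{thm:budget}
For every $\delta>0$ there is a $k_0$ such that the following hold for all integers $k\ge k_0$ and $1\le c\le k$, with memory and full subscription.

(a) On every feasible network, if $q\ge k^3$, some protocol of budget $c$ satisfies
\[
\max_j\Delta_j\le(1+\delta)\Big(\frac1c+\frac{\ln k}{k}\Big)\max_j\Delta_j^{\dir}.
\]

(b) On a SHN with $n\ge k^2$, every protocol of budget $c$ satisfies, for every node $j$,
\[
\Delta_j\ge(1-\delta)\Big(\frac1c+\frac{\ln k}{k}\Big)\Delta_j^{\dir}.
\]
\end{theorem}

For $c=1$, the direct scheme proves (a). We now describe the protocol for $c\ge2$. Choose the time unit so that $D=k$. Fix $\eps\in(0,1/8]$ and a constant $c_0\ge3/\eps$, depending only on $\eps$, to be specified in the proof. Put
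\[
b=c-1,\quad w=\Big\lceil\frac{k}{(1-\eps)c}\Big\rceil,\quad h=\begin{cases}1,&c<c_0,\\ \lfloor\eps k/w\rfloor,&c\ge c_0,\end{cases}
\]
\[
r=\frac{\eps^2wh}{k},\qquad \theta(x)=\frac{3(1+\ln w+x)}{r}\quad(x\ge0).
\]
Then $k/c\le w\le\min\{k,3k/c\}$ and $wh\le k$. If $c\ge c_0$, then $\eps k/w\ge1$, so $\eps k/2\le wh\le\eps k$ and $r\ge\eps^3/2$.

Each version is treated separately, with time measured from its generation. At the first activation of $e_{iv}$, node $i$ sends its own key. The edge also makes a single \emph{coded transmission}, consisting of $b$ independent uniform elements of the span of the symbols held by $i$. Its time is chosen as follows.
\begin{itemize}
\item If $c<c_0$, it is the first activation after time $\theta(\ln k)$.
\item If $c\ge c_0$, activations are marked independently, so that the marked ones have rate $\eta_{iv}=(1-\eps)\min\{\lambda_{iv},1/k\}$. The coded transmission is made at the first marked activation. The unmarked activations are independent of the marked ones and have rate at least $\eps\lambda_{iv}$.
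\end{itemize}
This protocol has budget $c$ and uses no feedback.

A \emph{delivery tree} for $j$ is a tree directed toward $j$ in which $j$ has $w$ children, the subtree of each child (a \emph{branch}) has $h$ nodes, and the times of the coded transmissions increase along every path to $j$. We write $P_1,\dots,P_w$ for the branches and $S_0$ for the set consisting of $j$ and its children. The next three lemmas show that the branches gather enough distinct keys, that coding carries these keys to $j$, and that a delivery tree forms quickly.

\begin{lemma}\label{lem:hall}
Fix disjoint sets $P_1,\dots,P_w$ of $h$ nodes each, and a set $S_0$ of $w+1$ nodes. Activate the edges independently, at rates at least $\eps\lambda_{iv}$, for a time $\theta(x)$. Let $Q_\alpha$ consist of $P_\alpha$ and the nodes that contact it. With probability at least $1-2e^{-x}$, there are disjoint sets $B_\alpha\subseteq Q_\alpha\setminus S_0$ with $|B_\alpha|\le b$ and $\sum_\alpha|B_\alpha|=k-w$.
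\end{lemma}
\begin{Proof}
For $J\subseteq\{1,\dots,w\}$, let $P_J$ and $Q_J$ be the corresponding unions, and let $y=w-|J|$. By the max-flow min-cut theorem, the sets $B_\alpha$ exist if $|Q_J\setminus S_0|+by\ge k-w$ for all $J$, that is, if
\begin{equation}\label{eq:hall}
|Q_J\cup S_0|+by\ge k+1 .
\end{equation}
If $|J|\le\eps w$, the left side is at least $w+1+(1-\eps)bw\ge1+(1-\eps)cw$, so~\eqref{eq:hall} holds.

If $y=0$, apply Lemma~\ref{lem:pool} to $P_J$ and the rates $\eps\lambda_{iv}$. The intervals in that lemma have length $4k/(\eps wh)\le1/(2r)$, and at least $6x$ disjoint ones fit in time $\theta(x)$. So~\eqref{eq:hall} fails with probability at most $(3/5)^{6x}\le e^{-x}$.

Finally, let $|J|>\eps w$ and $y\ge1$. Follow $Q_J$ as it grows from $P_J$, and call $(k+1-|Q_J|)^+$ its deficit. By Lemma~\ref{lem:cut}, a deficit $d$ drops by one at rate at least $\eps|P_J|d/k\ge rd$. Comparison with a linear death process shows that the final deficit is stochastically at most a binomial variable with parameters $k$ and $e^{-r\theta(x)}$. If~\eqref{eq:hall} fails, the deficit exceeds $by$. Since $k/b\le2w$, this has probability at most
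\[
\binom{k}{by}e^{-r\theta(x)by}\le\big(2ew\,e^{-r\theta(x)}\big)^{by}\le\Big(\frac{e^{-x}}{2w}\Big)^{y}.
\]
There are at most $w^y$ sets $J$ for each $y$. The sum over all of them is therefore at most $e^{-x}$.
\end{Proof}

The following is the usual basis exchange argument of linear network coding~\cite{jaggi,ho}.

\begin{lemma}\label{lem:code}
Let $q\ge k^3$, and condition on all activations and marks. Suppose that $j$ has a delivery tree, and that there are disjoint sets $B_\alpha\subseteq V\setminus S_0$ with $|B_\alpha|\le b$ and $\sum_\alpha|B_\alpha|=k-w$. Suppose also that each key of $B_\alpha$ is held by a node of $P_\alpha$ before the first coded transmission of the tree. Then, with probability at least $1-1/k$, node $j$ has decoded after the last one.
\end{lemma}
\begin{Proof}
Route each key of $B_\alpha$ along the tree, from a node of $P_\alpha$ that holds it to $j$. Each edge lies on at most $b$ routes, so every route can be given its own coded symbol on each of its edges.

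Start with the basis formed by the $k+1$ keys of $S_0\cup\bigcup_\alpha B_\alpha$. Process the assigned symbols in time order, each time replacing the current basis element of the route by the new symbol. The span of the sender contains the replaced element, so it is not contained in the hyperplane spanned by the other $k$ elements. The new symbol thus lies in this hyperplane with conditional probability $1/q$. There are at most $kh\le k^2$ replacements, so all of them preserve the basis with probability at least $1-k^2/q$. At the end, $j$ holds the last symbol of every route, and it holds the keys of $S_0$.
\end{Proof}

\begin{lemma}\label{lem:tree}
Let $c\ge c_0$ and $x\ge0$, and suppose that
\[
t(x):=\theta(x)+\frac{1}{1-3\eps}\Big(\frac{w}{1-\eps}+\frac x\eps+\ln k+x\Big)\le\eps k .
\]
With probability at least $1-2e^{-x}$, node $j$ has a delivery tree whose coded transmissions lie in $(\theta(x),t(x)]$. The tree can be chosen independently of the unmarked activations.
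\end{lemma}
\begin{Proof}
Write $t=t(x)$. The time $Y_{iv}$ of the coded transmission on $e_{iv}$ is exponential with rate $\eta_{iv}\le1/k$. On $[0,t]$ its density is therefore at least $\eta'_{iv}:=(1-\eps)\eta_{iv}$.

We grow the tree backward in time. Node $j$ joins at exploration time $u_j=0$. When a node $v$ joins, at exploration time $u_v$, the variables $Y_{iv}$, $i\ne v$, have not been examined. We draw independent exponential variables $W_{iv}$ of rates $\eta'_{iv}$, coupled with them so that
\begin{equation}\label{eq:couple}
Y_{iv}=t-u_v-W_{iv}\quad\text{whenever }W_{iv}\le t-u_v .
\end{equation}
This is possible because the density of $t-u_v-W_{iv}$ is at most $\eta'_{iv}$. At exploration time $u_v+W_{iv}$, node $i$ joins as a child of $v$, provided that $i$ is not yet in the tree and $v$ is open. Here $j$ is open until it has $w$ children, and any other node is open until its branch has $h$ nodes.

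This exploration is a Markov chain. The tree never has more than $wh\le\eps k$ nodes besides a given node $v$. By the second part of Lemma~\ref{lem:cut}, an open node $v$ therefore acquires children at rate
\[
\sum_{i\notin\text{tree}}\eta'_{iv}\ge(1-\eps)^2-\eps\ge\sigma:=1-3\eps .
\]
The time until $j$ has $w$ children is stochastically at most $G/\sigma$, where $G$ is a sum of $w$ independent unit exponentials. We have $\E[e^{\eps G}]=(1-\eps)^{-w}\le e^{\eps w/(1-\eps)}$, so
\[
\Pr\Big(G\ge\frac{w}{1-\eps}+\frac x\eps\Big)\le e^{-x}.
\]
A branch of size $i<h$ grows at rate at least $\sigma i$. The time from its creation to its completion is thus stochastically at most a sum of independent exponentials of rates $\sigma,2\sigma,\dots,(h-1)\sigma$. This sum has the law of the maximum of $h-1$ independent exponentials of rate $\sigma$. Hence some branch needs more than $(\ln k+x)/\sigma$ with probability at most $wh\,e^{-x}/k\le e^{-x}$.

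Outside these two events, every node joins before exploration time $t-\theta(x)$. By~\eqref{eq:couple}, each node $i\ne j$ of the tree then makes its coded transmission to its parent at time $t-u_i>\theta(x)$. These times increase toward $j$. The construction uses only the marked activations and auxiliary randomness.
\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{thm:budget}]
(a) Let $Z$ be the time from the generation of a version until $j$ decodes it. The age $A_j(t)$ is at most the number of versions that have been generated and that $j$ has not decoded. Hence $\E[A_j(t)]\le\lambda_s\int_0^t\Pr(Z>u)\,du\le\lambda_s\E[Z]$. Since $\max_j\Delta_j^{\dir}=\lambda_sk$ in our time unit, it suffices to prove
\begin{equation}\label{eq:goal}
\E[Z]\le(1+\delta)(k/c+\ln k).
\end{equation}
Own keys are always sent. So if $j$ has not decoded at some stopping time, it does so at the latest when $k$ distinct nodes have contacted it afterward. This \emph{fallback} has conditional mean at most $D=k$.

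Suppose that $c\ge c_0$. The function $t(x)$ is affine. Since $r\ge\eps^3/2$ and $w\le3k/c$, there is a constant $C$, depending only on $\eps$, such that its slope is at most $C$ and
\[
t(\ln k)\le C\Big(\frac kc+\ln k\Big)\le Ck\,\frac{1+\ln c_0}{c_0}.
\]
The last step uses $k\ge c\ge c_0\ge3$. We choose $c_0$ so that the right side is at most $\eps k$. For $0\le x\le\ln k$, apply Lemma~\ref{lem:tree}, then Lemma~\ref{lem:hall} to the resulting branches and the unmarked activations in $[0,\theta(x)]$, and then Lemma~\ref{lem:code}. This gives
\[
\Pr(Z>t(x))\le4e^{-x}+1/k\le5e^{-x}.
\]
Integrating up to $t(\ln k)$ and using the fallback afterward, we obtain $\E[Z]\le t(0)+5C+5$. As $k\to\infty$, we have $1+\ln w=o(k/c+\ln k)$ uniformly in $c$. Therefore
\begin{equation}\label{eq:Z}
\E[Z]\le\Big(\frac{1}{(1-\eps)^2(1-3\eps)}+o(1)\Big)\Big(\frac kc+\ln k\Big).
\end{equation}

Suppose now that $2\le c<c_0$. Then $r\ge\eps^2/c_0$, so $\theta(\ln k)=O(\ln k)=o(k/c)$ for fixed $\eps$. The first $w$ distinct nodes that contact $j$ after time $\theta(\ln k)$ form a delivery tree with $h=1$, independent of all earlier activations. The mean gaps between successive order statistics are nondecreasing, because the total rate of the edges not yet activated only decreases. The tree is thus complete after a further mean time
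\[
\E[\mathcal{X}_{(w:n_j)}]\le\frac wk\,\E[\mathcal{X}_{(k:n_j)}]\le w .
\]
By Lemma~\ref{lem:hall} with $x=\ln k$ and Lemma~\ref{lem:code}, the fallback is needed with probability at most $3/k$. So $\E[Z]\le\theta(\ln k)+w+3$, and~\eqref{eq:Z} holds again.

The error terms do not depend on $c$, on $j$ or on the network. Taking $\eps$ small and then $k$ large gives~\eqref{eq:goal}.

(b) Choose the time unit so that $\lambda_e=1$. Fix $\eps\in(0,1)$, and let $k$ be so large that $u_0:=\ln(\eps^2k)>0$. For $x\ge0$ and $t\ge u_0+x$, let $I=I_j(t-x-u_0,\,t-x)$ be the relay influence set, and let $N$ be the number of contacts to $j$ in $(t-x,t]$. These are independent, and $N$ is Poisson with mean $x$. The chain of Lemma~\ref{lem:reverse} leaves size $m$ at rate at most $m$. Hence $\E[|I|]\le e^{u_0}=\eps^2k$, and $\Pr(|I|\le\eps k)\ge1-\eps$.

Consider a version generated in $[t-x-u_0,t]$. The own key of $j$, and all symbols of this version that $j$ received by time $t-x$, lie in the span of the keys of $I$. Each later contact adds at most $c$ symbols. So none of these versions is decoded by time $t$ on the event
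\[
F_{u_0+x}:=\{|I|\le\eps k,\ N\le(1-\eps)k/c\}.
\]
Put $F_u=F_{u_0}$ for $u<u_0$. A version generated at time $t-u$ contributes one to $A_j(t)$ whenever $F_u$ occurs. These events depend only on the edges, so $\E[A_j(t)]\ge\lambda_s\int_0^t\Pr(F_u)\,du$. For an integer $m\ge0$ we have $\int_0^\infty\Pr(N\le m)\,dx=m+1$. Letting $t\to\infty$ yields
\[
\Delta_j\ge\lambda_s(1-\eps)\Big(\ln(\eps^2k)+(1-\eps)\frac kc\Big).
\]
For $n\ge k^2$, Corollary~\ref{cor:shn} gives $\Delta_j^{\dir}\le\lambda_sk\frac{n-1}{n-k}\le\lambda_s(k+1)$. Taking $\eps$ small and then $k$ large completes the proof.
\end{Proof}

\subsection{Nodes without Memory}
The chain of Lemma~\ref{lem:reverse} also gives the age when old keys are discarded.

\begin{theorem}\label{thm:memoryless}
Consider the direct or the relay scheme without memory, and a node $j$ with $p(R_j)>0$. Then $\bar\Delta_j=1/g(\{j\})-1$ w.p.~1, where for $j\in S\subseteq R_j$,
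\begin{equation}\label{eq:g}
g(S)=\frac{\lambda_sp(S)+\sum_{i\in R_j\setminus S}\Lambda(S,i)\,g(S\cup\{i\})}{\lambda_s+\Lambda(S)} .
\end{equation}
On a feasible network with full subscription,
\[
\max_j\bar\Delta_j^{\rel}\le\exp\big(\gamma_k\max_j\Delta_j^{\dir}\big)-1 .
\]
\end{theorem}
\begin{Proof}
Going backward from $t$, the update times cut the past into intervals whose lengths are independent exponentials of rate $\lambda_s$. The version generated at the left end of an interval has been decoded by time $t$ exactly when the influence set of that interval contains $k+1$ of its key holders. The intervals are disjoint, so these events are independent and have a common probability $\mu>0$. Conditioning on whether the chain of Lemma~\ref{lem:reverse} jumps before the interval ends gives $\mu=g(\{j\})$. The stationary age is therefore geometric on $\{0,1,\dots\}$ with mean $1/\mu-1$. The time averages follow as in the proof of Theorem~\ref{thm:exact}.

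Under full subscription, $\mu=\E[e^{-\lambda_sT_j}]\ge e^{-\Delta_j}$ by Jensen's inequality and~\eqref{eq:T}. Theorem~\ref{thm:gain} now gives the bound.
\end{Proof}

For the direct scheme with full subscription, the formula is that of~\cite[Thm.~2]{bayram}, since $\lambda_s\E[\min(T_j,U)]=1-\mu$ for an independent exponential $U$ of rate $\lambda_s$.

\begin{corollary}\label{cor:memoryless}
On a SHN with full subscription, let $\rho=\lambda_s/\lambda_e$. For fixed $k$, as $n\to\infty$,
\[
\bar\Delta_j^{\dir}\to(1+\rho)^k-1,\qquad \bar\Delta_j^{\rel}\to\prod_{i=1}^k\Big(1+\frac\rho i\Big)-1 .
\]
For fixed $\rho$, the second limit is asymptotic to $k^\rho/\Gamma(1+\rho)$ as $k\to\infty$.
\end{corollary}
\begin{Proof}
With $\Lambda_i$ as in Corollary~\ref{cor:shn}, \eqref{eq:g} gives $1/\mu=\prod_{i=1}^k(1+\lambda_s/\Lambda_i)$. In the relay scheme the limiting product is $\Gamma(k+1+\rho)/(k!\,\Gamma(1+\rho))$.
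\end{Proof}

\section{Numerical Results and Conclusion}
Table~\ref{tab} evaluates the limits in Corollaries~\ref{cor:shn} and~\ref{cor:memoryless} at parameters used in~\cite{bayram}. In each row, relaying without memory is fresher than the direct scheme with memory. By the same corollaries, this holds for the limits whenever $\lambda_s<\lambda_e$ and $k$ is large enough. For arbitrary rates, Theorem~\ref{thm:gain} gives the factors $\gamma_{10}<0.54$ and $\gamma_{100}<0.11$.

\begin{table}[t]
\centering
\caption{Average age on a SHN with full subscription, $k=10$, $\lambda_s=15$ and $n\to\infty$}\label{tab}
\begin{tabular}{c|cc|cc}
$\lambda_e$&$\Delta^{\dir}$&$\Delta^{\rel}$&$\bar\Delta^{\dir}$&$\bar\Delta^{\rel}$\\\hline
50&3.00&0.88&12.79&1.27\\
100&1.50&0.44&3.05&0.53\\
150&1.00&0.29&1.59&0.33
\end{tabular}
\end{table}

For random placement, take a SHN with memory and $n=3$, $k=1$, $\kappa=2$, $\lambda_s=\lambda_e$. The bounds of~\cite[Cor.~2.1]{bayram2} place the direct age in $[1,3]$. Corollary~\ref{cor:shn} shows that it equals $9/5$, and that relaying lowers it to $3/2$.

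\medskip
\noindent{\bf Conclusion.} We have computed the $k$-keys version age with relaying and random key placement. For feasible networks with memory and full subscription, and $q\ge k^3$, we have shown that the best universal reduction of the largest age under budget $c$ is asymptotically the factor $1/c+(\ln k)/k$. In this worst-case sense, the gain is proportional to the budget until $c$ is of order $k/\ln k$, and it then saturates. We have not determined the best additive constant in Theorem~\ref{thm:gain}, and the comparison theorems do not cover random placement or coding across versions. These cases remain open.

\end{document}
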